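# No Rose for Any Confusion-Table Objective: Asymptotic Inadmissibility Under Two Expert Levels and a Large Crowd

Claude

*Autonomous unpublished manuscript*

***Abstract*—Binary evaluations are often aggregated by optimizing jointly over the answers and the evaluators' reliabilities. Rastogi, Stelmakh, Shah and Balakrishnan showed that the joint maximum likelihood estimator (MLE) is asymptotically inadmissible for one expert and two non-experts. We ask whether another loss, prior or penalty can remove this defect. We allow any objective that is a function of the confusion tables of the expertise levels, with ties between tables broken in a fixed order. Risk is averaged over uniformly random answers, and accuracies lie strictly between 1/2 and 1. For every panel with two levels and at least three evaluators, we construct an objective that asymptotically attains the oracle risk. In contrast, if a panel has two levels of given sizes and sufficiently many evaluators in further levels, then every such objective is asymptotically inadmissible. This includes the one-coin Dawid-Skene model with sufficiently many evaluators. In a large-crowd limit with bounded total signal, every sequence of objectives misses the oracle risk at almost every parameter.**

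***Index Terms*—admissibility, crowdsourcing, joint estimation, revealed preference**

## I. Introduction

Program committees, labeling platforms and admissions panels all turn several yes-or-no evaluations into one decision. Their evaluators come in recognizable kinds, such as senior reviewers, junior reviewers and crowdworkers. The accuracy of each kind is unknown and must be learned from the evaluations being aggregated.

The standard model is that of Dawid and Skene [4], which Oyama et al. [14] extend with confidence levels. A common way to fit it is to optimize one objective over both the answers and the accuracies. The joint MLE does this, as do its penalized versions and optimization-based truth discovery [9].

Joint likelihoods can give inconsistent parameter estimates [3], [11]. Rastogi et al. [15] showed that the decisions suffer too. With one expert and two non-experts, the joint MLE is asymptotically dominated by a plug-in estimator, which first estimates the accuracies and then takes a weighted vote. Their result concerns one objective on one panel. It leaves open whether the fault lies with the likelihood or with joint optimization itself. An impossibility theorem for a class of crowdsourcing objectives was given by Shah and Zhou [17], but it concerns convexity rather than accuracy.

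We study all objectives that score candidate answers through their confusion tables with the expertise levels. Such an objective may be discontinuous, may couple the levels, and may change with the number of questions. In the setup of Section II we prove two results.

- **Two levels can be repaired.** Every two-level panel with at least three evaluators has an objective that asymptotically attains the oracle risk.
- **Three levels cannot be repaired in general.** If two levels of given sizes are joined by a sufficiently large crowd, every objective is asymptotically inadmissible. This remains true for estimators that are only required to be optimal against changes to a small fixed fraction of the answers.

The marginal likelihood estimator [6], moment methods [2] and belief propagation [13] are not defined by such objectives, and the negative result does not apply to them.

The proof borrows from consumer theory. A data set offers a menu of confusion tables, and an objective ranks the items on it. We show that the oracle's choices from these menus contain strict cycles, so no ranking reproduces them. Cycles as an obstruction to a utility function, and their link to non-integrable differential forms, go back to Ville and Houthakker [7], [8]. The contrast between two and three goods is due to Rose [16] and Gale [5]. Our positive result uses a single-crossing argument of the kind in [10]. The work here is to establish non-integrability and single crossing for weighted votes, and to realize the cycles exactly on finite data.

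## II. Problem Setup

There are $m$ questions with answers $x_i^*\in\{-1,1\}$. A *panel* has $K$ levels, and level $k$ supplies $n_k\ge1$ votes on each question. We assume $\sum_k n_k\ge3$. Given the answers, the votes are independent, and a vote from level $k$ is correct with probability $(1+\theta_k)/2$. The parameter $\theta\in(0,1)^K$ is unknown. The one-coin Dawid-Skene model is the case $n_1=\dots=n_K=1$.

Let $S_i\in\mathbb Z^K$ list the sums of the votes of each level on question $i$, and let $S$ denote a generic copy. Put $w_k=\operatorname{artanh}\theta_k$. We take $\operatorname{sign}(0)=1$.

**Evaluation metric:** The risk of a possibly randomized estimator is

$$R_m(\widehat x,\theta)=\mathbb E_\theta\Big[\frac1m\sum_{i=1}^m\mathbb I(\widehat x_i\ne x_i^*)\Big],$$

where the answers are independent and uniform. If an estimator commutes with reversing all votes on any single question, this equals its risk at every fixed $x^*$.

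An estimator $\widehat x$ is *asymptotically inadmissible* if there is an estimator $\widetilde x$ such that $R_m(\widehat x,\theta)-R_m(\widetilde x,\theta)$ has nonnegative limit inferior for every $\theta$ and positive limit superior for some $\theta$.

**Joint estimators:** For candidate answers $x\in\{-1,1\}^m$, the *confusion table* of a level counts its votes according to the pair (candidate answer, vote). The $K$ tables are equivalent to the triple

$$a(x)=\frac1m\sum_i x_iS_i,\qquad \bar x=\frac1m\sum_i x_i,\qquad \bar S=\frac1m\sum_i S_i .$$

An *objective* is any function $\Phi_m(a,\bar x,\bar S)$. Ties between distinct triples are broken in a fixed order, so we may take $\Phi_m$ to be one-to-one. Ties between answer vectors with the same triple may be broken in any way.

Let $0<\delta\le1$. A *$\delta$-local joint estimator* always returns some $\widehat x$ whose objective value cannot be increased by changing at most $\delta m$ answers. It may choose among such vectors by any method. A *joint estimator* returns a global maximizer, and so is $\delta$-local for every $\delta$.

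For example, write $y_{ij}$ for vote $j$ on question $i$ and $k(j)$ for its level. Minimizing

$$\sum_{i,j}\ell_{k(j)}(x_i,y_{ij};\zeta)+\sum_i\ell_0(x_i;\zeta)+\operatorname{pen}_m(\zeta)$$

over $x$ and an arbitrary nuisance parameter $\zeta$ gives a joint estimator, whatever the losses and the penalty. This covers the joint MLE with one-coin or full confusion matrices. The most probable answer vector, after integrating $\theta$ against any prior, is also a joint estimator.

## III. Main Results

### A. Benchmark estimators

**Oracle:** Given $\theta$ and the data, the posterior mean of $x_i^*$ is $\tanh(w\cdot S_i)$. The optimal rule is therefore the weighted vote $f_\theta(S)=\operatorname{sign}(w\cdot S)$ [12]. The excess of $R_m(\widehat x,\theta)$ over the risk of this rule is

$$\Delta_m(\widehat x,\theta)=\mathbb E_\theta\Big[\frac1{2m}\sum_i|\tanh(w\cdot S_i)|\,|\widehat x_i-f_\theta(S_i)|\Big]\ge0. \tag{1}$$

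**Plug-in estimator:** For three distinct votes $j,l,l'$, the correlations $C_{jl}=\mathbb E[y_{ij}y_{il}]$ satisfy $\theta_{k(j)}^2=C_{jl}C_{jl'}/C_{ll'}$. As in [2], [15], empirical correlations thus give a consistent estimate of $w$. The plug-in estimator takes the weighted vote with these estimated weights.

**Lemma 1.** *An estimator is asymptotically admissible if and only if $\Delta_m(\widehat x,\theta)\to0$ for every $\theta$.*

*Proof.* With probability tending to one, the plug-in vote agrees with $f_\theta$ on each of the finitely many values of $S$ with $w\cdot S\ne0$. Its excess risk therefore tends to zero for every $\theta$. Since excess risks are nonnegative, the claim follows. ∎

### B. Asymptotic inadmissibility of joint estimators

*a) Negative result:* We call levels 1 and 2 the expert levels. The remaining $N=n_3+\dots+n_K$ evaluators form the *crowd*, which may be divided into levels in any way. For $\xi=(w_1,w_2,b)\in(0,\infty)^3$, define $\theta(\xi)$ by

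$$\theta_1=\tanh w_1,\qquad\theta_2=\tanh w_2,\qquad\theta_k=\tanh(b/\sqrt N)\quad(k\ge3).$$

**Theorem 1.** *Fix $n_1,n_2\ge1$, $\delta\in(0,1]$, and a set $U\subset(0,\infty)^3$ of positive Lebesgue measure. There exist $c>0$, $N_0$ and finitely many points $\xi^1,\dots,\xi^J\in U$ with the following property. For every panel with expert levels of sizes $n_1,n_2$ and $N\ge N_0$, there is $m_0$ such that every $\delta$-local joint estimator satisfies*

$$\max_{1\le t\le J}\Delta_m\big(\widehat x,\theta(\xi^t)\big)\ge c\qquad\text{for all }m\ge m_0.$$

*In particular, every $\delta$-local joint estimator on such a panel is asymptotically inadmissible.*

The gap $c$ depends neither on the objective nor on the size or division of the crowd. Taking all levels of size one gives the result for the one-coin Dawid-Skene model with sufficiently many evaluators. Because $U$ is arbitrary, the failure is typical.

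**Corollary 1.** *Fix $n_1,n_2,\delta$. For each $N$, choose any panel with crowd size $N$ and any $\delta$-local joint estimator $\widehat x^{(N)}$. Then for almost every $\xi\in(0,\infty)^3$,*

$$\limsup_{N\to\infty}\ \limsup_{m\to\infty}\ \Delta_m\big(\widehat x^{(N)},\theta(\xi)\big)>0.$$

*Proof.* Excess risk is continuous in $\xi$, so the set where this quantity vanishes is Borel. If it had positive measure, taking it as $U$ would contradict Theorem 1. ∎

*b) Positive result:* The third level in Theorem 1 is necessary.

**Theorem 2.** *For every two-level panel with $n_1+n_2\ge3$, there is a continuous objective $\Phi(a)$, independent of $m$, with the following property. For each $\theta\in(0,1)^2$ there are $C_\theta,c_\theta>0$ such that every estimator returning a global maximizer of $\Phi$ satisfies*

$$\Delta_m(\widehat x,\theta)\le C_\theta e^{-c_\theta m}.$$

With one level, maximizing $a(x)$ gives majority vote, which is the oracle. Combining the two theorems with Lemma 1 gives a dichotomy.

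**Corollary 2.** *Every $K$-level panel with at least three evaluators has an asymptotically admissible joint estimator if and only if $K\le2$.*

### C. Proof of Theorem 1

Steps 1–3 find cycles in a model with a Gaussian crowd. Step 4 shows that a suitable cycle defeats every objective on finite data. Step 5 transfers the Gaussian cycles to finite panels.

**Step 1: The limiting model.** Let $V=(S_1,S_2,G)$, where $S_1,S_2$ now denote the vote sums of the two expert levels on one question. Given the answer $x^*$, the variable $G\sim\mathcal N(bx^*,1)$ is independent of them. Define

$$h_\xi(u)=\mathbb E_\xi|u\cdot V|,\qquad Z_\xi=\{\mathbb E_\xi[g(V)V]:|g|\le1\},\qquad \alpha(\xi)=\mathbb E_\xi[\operatorname{sign}(\xi\cdot V)V].$$

The set $Z_\xi$ is a symmetric convex body with support function $h_\xi$. It is the menu of available agreement vectors, and $\alpha(\xi)$ is the oracle's choice from it. Write

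$$\xi\succ\xi'\quad\text{if}\quad\alpha(\xi')\in\operatorname{int}Z_\xi .$$

Let $W$ be standard normal with density $\varphi$, and let $\Psi(z)=\mathbb E|z+W|$, so that $\Psi''=2\varphi$. For $u_3>0$,

$$h_\xi(u)=u_3\,\mathbb E_\xi\Big[\Psi\Big(b+\frac{u_1S_1+u_2S_2}{u_3}\Big)\,\Big|\,x^*=1\Big]. \tag{2}$$

This is real analytic in $(\xi,u)$ on $\mathbb R^3\times\{u_3>0\}$, and $\alpha(\xi)=\nabla_uh_\xi(u)|_{u=\xi}$.

Consider the differential form $\omega=\sum_k\xi_k\,d\alpha_k$. By homogeneity, the Hessian of $h_\xi$ at $u$ annihilates $u$. Hence

$$\omega=\sum_{k=1}^3\frac{\partial h_\xi(u)}{\partial\xi_k}\Big|_{u=\xi}\,d\xi_k. \tag{3}$$

**Lemma 2.** *For each closed ball $\Omega\subset(0,\infty)^3$ there is $C$ such that, for $\xi,\xi'\in\Omega$,*

$$\omega_\xi(\xi'-\xi)<-C|\xi'-\xi|^2\quad\Longrightarrow\quad\xi\succ\xi'.$$

*Proof.* The function $u\mapsto h_\xi(u)-u\cdot\alpha(\xi)$ is convex, nonnegative and positively homogeneous. It vanishes at $\xi$ and is positive at $-\xi$. By (2), its Hessian in $(u_1,u_2)$ is positive definite at $\xi$, because the values of $(S_1,S_2)$ span $\mathbb R^2$. Its zero set is therefore exactly the ray through $\xi$.

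By compactness, there is $c_1>0$ such that

$$h_\xi(u)-u\cdot\alpha(\xi)\ge c_1\big|u-\xi/|\xi|\big|^2\qquad(|u|=1,\ \xi\in\Omega).$$

Put $v=\alpha(\xi')-\alpha(\xi)$. For every unit vector $u$,

$$u\cdot\alpha(\xi')-h_\xi(u)\le u\cdot v-c_1\big|u-\xi/|\xi|\big|^2\le\frac{\xi\cdot v}{|\xi|}+\frac{|v|^2}{4c_1}.$$

Finally, $|v|=O(|\xi'-\xi|)$ and $\xi\cdot v=\omega_\xi(\xi'-\xi)+O(|\xi'-\xi|^2)$. For large $C$ the hypothesis makes the right side negative. ∎

**Step 2: The form is not integrable.**

**Lemma 3.** *We have $\omega\wedge d\omega\ne0$ almost everywhere on $(0,\infty)^3$.*

*Proof.* By analyticity, it suffices to show that $\omega\wedge d\omega$ is not identically zero.

Let $\mathbb E_0$ refer to $\xi=0$, where the votes are fair signs and $G$ is standard normal. Put $T=\xi\cdot V$ and $M_p(\xi)=\mathbb E_0|T|^p$. The law of $V$ under $\xi$ has density $\cosh T/\mathbb E_0\cosh T$ with respect to its law under $0$. Thus

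$$h_\xi(u)=h_0(u)+\tfrac12\mathbb E_0\big[|u\cdot V|\,(T^2-M_2)\big]+O(|\xi|^4).$$

By (3) and analyticity, the coefficients of $\omega$ at $\lambda\xi$, divided by $\lambda^2$, converge locally in $C^1$ as $\lambda\downarrow0$ to those of

$$\omega^0=\tfrac13\,dM_3-\tfrac12M_1\,dM_2.$$

If $\omega\wedge d\omega$ vanished identically, so would

$$\omega^0\wedge d\omega^0=-\tfrac16\,dM_1\wedge dM_2\wedge dM_3.$$

We rule this out on the surface $M_2=1$, where $b^2=1-n_1w_1^2-n_2w_2^2$.

Let $F_p(z,v)=\mathbb E|z+\sqrt v\,W|^p$. This function is analytic for $v>0$ and solves $\partial_vF_p=\frac12\partial_z^2F_p$. We have $M_p=\mathbb E_0F_p(w_1S_1+w_2S_2,b^2)$. On the surface, the Taylor series of $M_p$ in $w=(w_1,w_2)$ is therefore obtained by applying

$$\prod_{k=1}^2\Big(e^{-w_k^2\partial_z^2/2}\cosh(w_k\partial_z)\Big)^{n_k}=1-\frac{P_4}{12}\partial_z^4+\frac{P_6}{45}\partial_z^6+O(|w|^8)$$

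to $F_p$ at $(0,1)$, where $P_j=n_1w_1^j+n_2w_2^j$. At $v=1$ we have $\partial_z^2F_1=2\varphi$ and $\partial_z^4F_3=12\varphi$. This gives

$$\frac{M_1}{2\varphi(0)}=1+\frac{P_4}{12}+\frac{P_6}{15}+O(|w|^8),\qquad \frac{M_3}{4\varphi(0)}=1-\frac{P_4}{4}-\frac{P_6}{15}+O(|w|^8),$$

with analytic remainders. The Jacobian of these two functions in $(w_1,w_2)$ is

$$\tfrac4{15}\,n_1n_2\,w_1^3w_2^3\,(w_2^2-w_1^2)+O(|w|^{10}).$$

It is nonzero when $w_2=2w_1$ is small and positive. ∎

**Step 3: Short cycles inside $U$.**

**Lemma 4.** *There are a closed ball $\Omega\subset(0,\infty)^3$ and an integer $J$ such that $U\cap\Omega$ contains cycles $\xi^1\succ\xi^2\succ\dots\succ\xi^J\succ\xi^1$ of arbitrarily small diameter.*

*Proof.* By Lemma 3, $U$ has a density point at which $\omega\wedge d\omega\ne0$. On a small closed ball $\Omega$ centered there, choose smooth vector fields $e_1,e_2,e_3$ with

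$$\omega(e_1)=\omega(e_2)=0,\qquad\omega(e_3)=1,\qquad d\omega(e_1,e_2)=-2.$$

Let $\Omega'$ be the concentric ball of half the radius. Fix $\xi\in\Omega'$, evaluate the fields at $\xi$, and put $e(s)=e_1\cos s+e_2\sin s$.

Let $B(v,v')=(\partial_v\omega)_\xi(v')$. The average of $B(e(s),e'(s))$ over a period is $\frac12d\omega(e_1,e_2)=-1$. Hence the solution of $z'=-1-B(e,e')$ with $z(0)=0$ is periodic. The closed curve

$$\gamma(s)=\xi+\lambda e(s)+\lambda^2z(s)e_3$$

satisfies

$$\omega_{\gamma(s)}(\gamma'(s))=\lambda^2\big(z'+B(e,e')\big)+O(\lambda^3)=-\lambda^2+O(\lambda^3).$$

Set $\xi^t=\gamma(2\pi t/J)$. Uniformly in $\xi\in\Omega'$, $t$ and $J$,

$$\omega_{\xi^t}(\xi^{t+1}-\xi^t)=-\frac{2\pi\lambda^2}{J}+O\Big(\frac{\lambda^3}{J}+\frac{\lambda^2}{J^2}\Big),\qquad|\xi^{t+1}-\xi^t|^2=O\Big(\frac{\lambda^2}{J^2}\Big).$$

Fix $J$ large. By Lemma 2, these points form a cycle for every $\xi\in\Omega'$ and all small $\lambda>0$.

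As $\lambda\to0$, each map $\xi\mapsto\xi^t$ tends to the identity in $C^1(\Omega')$. Approximating $\mathbb I_U$ by continuous functions and changing variables shows that $\mathbb I_U(\xi^t)\to\mathbb I_U(\xi)$ in $L^1(\Omega')$. Since $U\cap\Omega'$ has positive measure, for each small $\lambda$ some $\xi$ puts all $J$ points in $U$. ∎

**Step 4: A cycle defeats every objective.** Return to a finite panel. A *rule* is a function $g$ from the finite set of values of $S$ to $[-1,1]$. Write $S^+=(S,1)$ and define

$$Z^+(\theta)=\{\mathbb E_\theta[gS^+]:g\text{ is a rule}\},$$

$$\mathcal O_\eta(\theta)=\Big\{\mathbb E_\theta[gS^+]:\ \tfrac12\mathbb E_\theta\big[|\tanh(w\cdot S)|\,|g-f_\theta|\big]\le\eta\Big\}.$$

The second set consists of the pairs $(a,\bar x)$ of nearly optimal rules. Let $\Sigma_\theta$ be the covariance matrix of $S$.

**Lemma 5.** *Let $\theta^1,\dots,\theta^J$ be parameters, with $\theta^{J+1}=\theta^1$. Let $f_1,\dots,f_J$ be $\{-1,1\}$-valued rules, and let $\eta>0$. Suppose that for every $t$:*

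1. *$\mathcal O_\eta(\theta^{t+1})$ lies in $\operatorname{int}Z^+(\theta^t)$ and is disjoint from $\mathcal O_\eta(\theta^t)$.*
2. *Every rule $g$ with $\mathbb E_{\theta^t}[gS^+]\in\mathcal O_\eta(\theta^t)\cup\mathcal O_\eta(\theta^{t+1})$ satisfies $\mathbb E_{\theta^t}|g-f_t|<\delta$.*
3. *The total variation distance between $\mathcal N(0,\Sigma_{\theta^t})$ and $\mathcal N(0,\Sigma_{\theta^1})$ is less than $1/(4J)$.*

*Then there is $m_0$ such that, for $m\ge m_0$, every $\delta$-local joint estimator has $\max_t\Delta_m(\widehat x,\theta^t)\ge\eta/(4J)$.*

*Proof.* Suppose that for infinitely many $m$, some such estimator has excess risk below $\eta/(4J)$ at every $\theta^t$. We work along these values of $m$.

*Choosing the data sets.* Call a data set and its output *good for $t$* if the bracketed quantity in (1), computed at $\theta^t$, is at most $\eta$, and all empirical frequencies of $S$ are within $m^{-1/4}$ of their probabilities under $\theta^t$. By the Markov and Chebyshev inequalities, this event has $\theta^t$-probability at least $1-1/(4J)-o(1)$.

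The vector $S$ has mean zero and nonsingular covariance, and the differences of its values generate $2\mathbb Z^K$. By the lattice local limit theorem [1], the point probabilities of $\sum_iS_i$ on its coset of $2\mathbb Z^K$ equal $2^K$ times the $\mathcal N(0,m\Sigma_\theta)$ density, up to a uniform error $o(m^{-K/2})$. So the total variation distance between the laws of $\bar S$ under $\theta^t$ and $\theta^1$ tends to the distance in condition 3.

It follows that the values of $\bar S$ occurring in outcomes good for $t$ have $\theta^1$-probability at least $1-1/(2J)-o(1)$. For large $m$, these $J$ sets of values intersect. We can thus choose, for each $t$, a data set and an output $\widehat x^t$ that are good for $t$, all with the same $\bar S$.

Let $p^t$ be the pair $(a,\bar x)$ of $\widehat x^t$. Any answer vector defines a rule, by averaging its entries over the questions with each value of $S$. Along a subsequence the rules of the outputs converge, and so $p^t\to p^t_\infty\in\mathcal O_\eta(\theta^t)$.

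*Realizing $p^{t+1}$ exactly on data set $t$.* Let $m_s$ count the questions in data set $t$ with $S_i=s$, and write $s^+=(s,1)$. Each $m_s$ grows linearly in $m$. By condition 1, there is $\epsilon>0$ such that, for large $m$,

$$mp^{t+1}=\sum_sz_ss^+\qquad\text{with real }z_s,\quad|z_s|\le(1-\epsilon)m_s.$$

Round each $z_s$ by at most one to an integer $z_s'$ with the parity of $m_s$.

Let $\Lambda$ be the lattice generated by the vectors $s^+$. The sum $\sum_iS_i^+$ is the same in all the data sets, and both $mp^{t+1}$ and $\sum_sz_s's^+$ are congruent to it modulo $2\Lambda$. Their difference is therefore a bounded element of $2\Lambda$. There are finitely many such elements, so the difference equals $\sum_s2d_ss^+$ with bounded integers $d_s$.

For large $m$ we have $|z_s'+2d_s|\le m_s$. Assign signs to the questions with $S_i=s$ so that they sum to $z_s'+2d_s$. This gives an answer vector $x^t$ on data set $t$ whose pair is exactly $p^{t+1}$.

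*The contradiction.* Pass to a further subsequence on which the rules of the $x^t$ converge. By condition 2, for large $m$, each of $x^t$ and $\widehat x^t$ differs from $(f_t(S_i))_i$ in fewer than $\delta m/2$ places. Local optimality gives

$$\Phi_m(p^t,\bar S)\ge\Phi_m(p^{t+1},\bar S)\qquad\text{for every }t.$$

Around a cycle these must all be equalities. Since $\Phi_m$ is one-to-one, $p^1=p^2$. Hence $p^1_\infty=p^2_\infty$, contrary to condition 1. ∎

**Step 5: Transfer to finite panels.** Take a cycle from Lemma 4, with diameter $d$ to be chosen small. Put $\theta^t=\theta(\xi^t)$, with weight vector $w^t$, and let $f_t=f_{\theta^t}$. We verify the three conditions of Lemma 5.

Below, constants $C$ depend only on $\Omega,n_1,n_2$. We choose $d$ first, then an auxiliary number $\kappa>0$, then $\eta$, and finally $N_0$. The symbol $o(1)$ refers to $N\to\infty$.

Let $G_N$ be the sum of the crowd's votes divided by $\sqrt N$, and let $V_N=(S_1,S_2,G_N)$. Then $w^t\cdot S=\xi^t\cdot V_N$. The law of $V_N$ does not depend on how the crowd is divided, and it converges to that of $V$ with bounded second moments. Since $\xi^t\cdot V$ has a bounded density, for each fixed $z>0$,

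$$\mathbb P_{\theta^t}(|w^t\cdot S|\le z)\le Cz+o(1). \tag{4}$$

For the same reasons, the analogues of $h_{\xi^t}$ and $\alpha(\xi^t)$ for $V_N$ converge to their limiting versions. The convergence of the support functions is uniform on the unit sphere.

Let $Z(\theta)=\{\mathbb E_\theta[gS]:g\text{ is a rule}\}$, with support function $h_\theta(u)=\mathbb E_\theta|u\cdot S|$, and put $v_t=\mathbb E_{\theta^t}[f_tS]$. Choose $\epsilon>0$ with $\alpha(\xi^{t+1})\in(1-4\epsilon)Z_{\xi^t}$ for every $t$. For large $N$ there are then functions $|g_t|\le1-3\epsilon$ with

$$\mathbb E_{\theta^t}[g_t(V_N)V_N]=\mathbb E_{\theta^{t+1}}[f_{t+1}V_N].$$

Crowd votes are exchangeable under both parameters, so $\mathbb E[S_k\mid V_N]=n_kG_N/\sqrt N$ for $k\ge3$. Consequently

$$v_{t+1}\in(1-3\epsilon)Z(\theta^t). \tag{5}$$

We next compare nearly optimal rules with $f_t$, uniformly in the dimension. Put $\|u\|^2=\sum_kn_ku_k^2$. Since $\sum_kn_k(\theta^t_k)^2\le C$,

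$$\mathbb E_{\theta^t}(u\cdot S)^2\le C\|u\|^2,\qquad h_{\theta^t}(u)\ge\|u\|/C. \tag{6}$$

For the second bound, condition on $x^*=1$ and subtract an independent copy of the votes. Each vote difference is twice a fair sign times a Bernoulli variable of mean $(1-\theta_k^2)/2$. Jensen's inequality removes the Bernoulli variables. Khintchine's inequality, $\mathbb E|\sum_j c_j\sigma_j|\ge(\sum_jc_j^2/2)^{1/2}$ for independent fair signs $\sigma_j$, then gives the bound.

If $g$ represents a point $(v,\beta)\in\mathcal O_\eta(\theta^t)$, then

$$\mathbb E_{\theta^t}(g-f_t)^2\le4\,\mathbb P_{\theta^t}\big(|\tanh(w^t\cdot S)|\le\sqrt\eta\big)+4\sqrt\eta.$$

By (4), this is at most $\kappa^2$ once $\eta$ is small and $N$ is large. Cauchy–Schwarz and (6) now give, for every index $t'$,

$$v-v_t\in C\kappa\,Z(\theta^{t'}),\qquad|\beta|\le\kappa+o(1). \tag{7}$$

*Condition 1.* Take $\kappa$ small relative to $\epsilon$. By (5) and (7), every $(v,\beta)\in\mathcal O_\eta(\theta^{t+1})$ has $v\in(1-2\epsilon)Z(\theta^t)$ and $|\beta|<\epsilon$.

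The set $Z^+(\theta^t)$ contains $(1-\epsilon)Z(\theta^t)\times[-\epsilon,\epsilon]$. Indeed, $S$ is symmetric, so we may replace a rule by its odd part and add a constant without changing $\mathbb E[gS]$. Hence $(v,\beta)$ is an interior point of $Z^+(\theta^t)$.

Moreover, $w^t\cdot v\le(1-2\epsilon)h_{\theta^t}(w^t)$ on $\mathcal O_\eta(\theta^{t+1})$, whereas (7) gives $w^t\cdot v\ge(1-\epsilon)h_{\theta^t}(w^t)$ on $\mathcal O_\eta(\theta^t)$. The two sets are disjoint.

*Condition 2.* Let $g$ be as in that condition, and put $v=\mathbb E_{\theta^t}[gS]$. Since $\alpha$ is Lipschitz on $\Omega$, (7) gives

$$\mathbb E_{\theta^t}\big[|w^t\cdot S|\,|g-f_t|\big]=w^t\cdot(v_t-v)\le C(d+\kappa)+o(1).$$

Apply (4) with $z=\sqrt{d+\kappa}$. We obtain $\mathbb E_{\theta^t}|g-f_t|\le C\sqrt{d+\kappa}+o(1)$, which is below $\delta$ for small $d,\kappa$ and large $N$.

*Condition 3.* In the coordinates $S_k/\sqrt{n_k}$, the covariance matrix is $\operatorname{diag}(1-\theta_k^2)+\mu\mu^{\mathsf T}$, where $\mu_k=\sqrt{n_k}\,\theta_k$. Along the cycle, its eigenvalues lie in $[1/C,C]$ and $\mu$ varies by at most $Cd$. The matrices thus differ by at most $Cd$ in Frobenius norm, and the Gaussian relative entropies are at most $Cd^2$. By Pinsker's inequality, the total variation distances are at most $Cd$. This is below $1/(4J)$ for small $d$, because $J$ is fixed.

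Lemma 5 now proves the bound in Theorem 1 with $c=\eta/(4J)$. One of the $J$ parameters has excess risk at least $c$ for infinitely many $m$, so Lemma 1 gives inadmissibility. ∎

**Remark 1.** *On each panel in Theorem 1, every $\delta$-local joint estimator has $\limsup_m\Delta_m\ge c$ on a nonempty open subset of $(0,1)^K$.* With the $f_t$ held fixed, compactness shows that the conditions of Lemma 5 persist when each $\theta^t$ moves in a small neighborhood. If every one of these neighborhoods contained a point with $\limsup_m\Delta_m<c$, those points would contradict the lemma. Choosing $U\subset\{w_1>w_2\}$ and $N$ large shows that the failure also occurs under a known ordering $\theta_1>\dots>\theta_K$.

### D. Proof of Theorem 2

Call $r>0$ *critical* if $r=|S_1|/|S_2|$ for some possible nonzero values of the two level sums. List the critical ratios as $\rho_1<\dots<\rho_L$, and choose

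$$0<r_0<\rho_1<r_1<\dots<\rho_L<r_L.$$

Set $\rho_0=0$ and $\rho_{L+1}=\infty$. The vote $\operatorname{sign}(S_1+r_\nu S_2)$ is optimal whenever $\rho_\nu\le w_2/w_1\le\rho_{\nu+1}$.

Write $H(\theta,r)=\mathbb E_\theta|S_1+rS_2|$ and $\partial_k=\partial/\partial\theta_k$.

**Step 1: Single crossing.**

**Lemma 6.** *For $\theta\in(0,1)^2$ and $r>0$, both $\partial_1H$ and $\partial_2H$ are positive. For $1\le\nu\le L$, the ratio $\partial_2H/\partial_1H$ is strictly larger at $r_\nu$ than at $r_{\nu-1}$.*

*Proof.* By symmetry we may condition on $x^*=1$. Let $S_k'$ be $S_k$ with one vote removed. For any function $F$,

$$\partial_k\mathbb EF(S_k)=\tfrac{n_k}2\,\mathbb E\big[F(S_k'+1)-F(S_k'-1)\big]. \tag{8}$$

Thus $\partial_1H/n_1$ is the mean of $S_1'+rS_2$ clipped to $[-1,1]$. This is an odd, nondecreasing, nonconstant function of independent votes with positive means, so its mean is positive. The same argument applies to $\partial_2H$. Both derivatives are continuous in $r$.

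Fix a noncritical $r$ and put

$$\bar a_k=\mathbb E[S_k\operatorname{sign}(S_1+rS_2)],\qquad D_{kl}=\theta_l\,\partial_l\bar a_k.$$

We have $H=\bar a_1+r\bar a_2$, with $\bar a$ locally constant in $r$. So the $r$-derivative of $\partial_2H/\partial_1H$ has the sign of $\det D$. Positivity of the two derivatives reads

$$D_{11}+rD_{21}>0,\qquad D_{12}+rD_{22}>0. \tag{9}$$

For $s\ge0$, let $e_k(s)=\mathbb P(|S_k|=s)$ and $o_k(s)=\mathbb P(S_k=s)-\mathbb P(S_k=-s)$. On the support of $|S_k|$ we have $0\le o_k<e_k$, and $o_k(s)>0$ if $s>0$. Define

$$Q_1=\sum_{s_1<rs_2}s_1\,o_1(s_1)o_2(s_2),\qquad Q_2=\sum_{s_1>rs_2}s_2\,o_1(s_1)o_2(s_2).$$

Say that level 1 *can prevail* if $|S_1|>r|S_2|$ has positive probability, and likewise for level 2. We claim that

$$D_{11}\ge Q_1\ge D_{12},\qquad D_{22}\ge Q_2\ge D_{21}, \tag{10}$$

and that $D_{kk}>Q_k$ if $n_k\ge2$ and level $k$ can prevail. By symmetry it suffices to treat $k=1$.

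*Proof that $D_{11}\ge Q_1$.* Let $A(z)=\mathbb E[|S_1|;|S_1|>z]$ and $B(z)=\mathbb E[S_1;|S_1|<z]$. Then

$$\bar a_1=\sum_{s\ge0}\big(e_2(s)A(rs)+o_2(s)B(rs)\big),\qquad Q_1=\sum_{s\ge0}o_2(s)B(rs).$$

The law of $|S_1|$ is its law at $\theta_1=0$ tilted by $\cosh(w_1|S_1|)$. Hence $\partial_1A(z)$ is a positive multiple of the covariance of $|S_1|\mathbb I(|S_1|>z)$ with $|S_1|\tanh(w_1|S_1|)$. It is nonnegative, and it is positive if $n_1\ge2$ and $z<n_1$. The inequality and its strict form therefore follow once we show

$$\theta_1\,\partial_1(A+B)(z)\ge B(z) \tag{11}$$

for $z>0$ outside the support of $|S_1|$.

If $z>n_1$, both sides equal $n_1\theta_1$. Otherwise let $l\ge0$ be the integer with the parity of $n_1-1$ and $|l-z|<1$. If $l=0$, then $B=0$ and (11) holds.

For $l\ge1$, put $p=(1+\theta_1)/2$, $q=1-p$ and $P_\pm=\mathbb P(S_1'=\pm l)$. Since $A+B=\mathbb E[S_1\operatorname{sign}(S_1+z)]$, formula (8) gives

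$$\frac{\partial_1(A+B)}{n_1}=\mathbb P(S_1'>-l)-\mathbb P(S_1'<-l)-lP_-\ \ge\ \mathbb P(|S_1'|<l)+P_+-lP_-.$$

By exchangeability of the votes,

$$B/n_1=\theta_1\mathbb P(|S_1'|<l)+pP_--qP_+.$$

The left side of (11) minus the right side is thus at least $n_1\big(pP_+-(p+l\theta_1)P_-\big)$. This is nonnegative because $P_+/P_-=(1+\theta_1/q)^l\ge1+l\theta_1/p$.

*Proof that $D_{12}\le Q_1$.* Let $\Gamma(z)=\mathbb P(S_2>z)-\mathbb P(S_2<-z)$. Conditioning on $|S_1|$ instead gives

$$\bar a_1=\sum_{s>0}s\big(e_1(s)\,\mathbb P(|S_2|<s/r)+o_1(s)\,\Gamma(s/r)\big),\qquad Q_1=\sum_{s>0}s\,o_1(s)\Gamma(s/r).$$

Terms with $z=s/r>n_2$ contribute to neither $D_{12}$ nor $Q_1$. For $z<n_2$, let $l\ge0$ have the parity of $n_2-1$ and satisfy $|l-z|<1$. Let $\pi(\tau)$ be $\frac{n_2}2\mathbb P(S_2'=-l)$ when the votes have mean $\tau$.

The function $\pi(\tau)$ is proportional to $(1-\tau^2)^{(n_2-1-l)/2}(1-\tau)^l$, so $\pi(\tau)\ge\pi(\theta_2)$ for $|\tau|\le\theta_2$. By (8),

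$$\Gamma(z)=\int_{-\theta_2}^{\theta_2}\pi(\tau)\,d\tau\ge2\theta_2\,\pi(\theta_2).$$

The $\theta_2$-derivative of the parenthesized term in $\bar a_1$ is

$$-e_1(s)\big(\pi(-\theta_2)-\pi(\theta_2)\big)+o_1(s)\big(\pi(-\theta_2)+\pi(\theta_2)\big)\le2\,o_1(s)\,\pi(\theta_2).$$

Multiplying by $s\theta_2$ and summing gives $D_{12}\le Q_1$. This proves (10).

*The determinant.* If the vote copies a single evaluator, then one $\bar a_k$ is identically one and $\det D=0$.

Otherwise some level of size at least two can prevail, say level 1. Then $D_{11}>\max(D_{12},0)$. Also $D_{22}>0$. This follows from the strict form of (10) if $n_2\ge2$ and level 2 can prevail, and from $Q_2>0$ in the remaining cases.

If $D_{12}D_{21}\le0$, then $\det D\ge D_{11}D_{22}>0$. If both off-diagonal entries are positive, (10) gives $\det D>0$. If both are negative, (9) gives $\det D>0$.

The votes on the two sides of $\rho_\nu$ are different. They can both copy a single evaluator only if $n_1=n_2=1$, which is excluded. Hence $\partial_2H/\partial_1H$ is nondecreasing on $[r_{\nu-1},r_\nu]$ and strictly increasing on at least one side of $\rho_\nu$. ∎

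**Step 2: The objective.** Write $H_\nu(\theta)=H(\theta,r_\nu)$. For $1\le\nu\le L$, the curve $w_2=\rho_\nu w_1$ runs from $\theta=(0,0)$ to $\theta=(1,1)$, and both $H_{\nu-1}$ and $H_\nu$ increase strictly along it. So there is a continuous, strictly increasing function $g_\nu:\mathbb R\to\mathbb R$ with $g_\nu(H_\nu)=H_{\nu-1}$ on this curve. We claim that

$$g_\nu(H_\nu(\theta))-H_{\nu-1}(\theta)\quad\text{has the sign of}\quad w_2/w_1-\rho_\nu. \tag{12}$$

Given $\theta$, take the point $\theta'$ on the curve with the same value of $H_{\nu-1}$. If $w_2/w_1>\rho_\nu$, monotonicity forces $\theta_2>\theta_2'$ and $\theta_1<\theta_1'$. The level set of $H_{\nu-1}$ joins $\theta'$ to $\theta$ as a smooth graph over the second coordinate. Along it, the derivative of $H_\nu$ is

$$\partial_1H_\nu\Big(\frac{\partial_2H_\nu}{\partial_1H_\nu}-\frac{\partial_2H_{\nu-1}}{\partial_1H_{\nu-1}}\Big)>0$$

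by Lemma 6. Thus $H_\nu(\theta)>H_\nu(\theta')$, which gives (12) in this case. The opposite case is symmetric.

Let $\psi_0$ be the identity, let $\psi_\nu=\psi_{\nu-1}\circ g_\nu$, and define

$$\Phi(a)=\max_{0\le\nu\le L}\psi_\nu(a_1+r_\nu a_2).$$

By (12), the difference $\psi_\nu(H_\nu(\theta))-\psi_{\nu-1}(H_{\nu-1}(\theta))$ has the sign of $w_2/w_1-\rho_\nu$. Therefore every index maximizing $\psi_\nu(H_\nu(\theta))$ gives an optimal vote.

**Step 3: The risk.** Put $\widehat H_\nu=\frac1m\sum_i|S_{i1}+r_\nu S_{i2}|$. The maximum of $\Phi(a(x))$ over $x$ is $\max_\nu\psi_\nu(\widehat H_\nu)$. Every maximizer follows the vote of some maximizing index on all questions with $S_i\ne0$.

By Hoeffding's inequality and continuity of the $\psi_\nu$, with probability at least $1-C_\theta e^{-c_\theta m}$ every such index also maximizes $\psi_\nu(H_\nu(\theta))$. On this event the bracketed quantity in (1) is zero, and it never exceeds one. ∎

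## IV. An Example

Consider the panel of [15], with $n_1=2$ non-experts and $n_2=1$ expert. The only critical ratio is $2$. Take $r_0=1$, which is majority vote, and $r_1=3$, which follows the expert. Then

$$H_0=\tfrac32+\tfrac12\theta_1^2+\theta_1\theta_2,\qquad H_1=3+2\theta_1\theta_2.$$

The oracle follows the expert when $\theta_2>2\theta_1/(1+\theta_1^2)$. The construction in Section III-D gives

$$\Phi(a)=\max\{a_1+a_2,\ g(a_1+3a_2)\},\qquad g(z)=\frac z2+\frac{z-3}{2(7-z)}\quad(z\le5).$$

Indeed, $g(H_1)>H_0$ reduces to $\theta_1^2<\theta_1\theta_2/(2-\theta_1\theta_2)$, which is the oracle's condition. On this panel, a change of objective removes the entire asymptotic gap found in [15] for all $\theta\in(0,1)^2$.

## V. Conclusion

With two expertise levels and at least three evaluators, the inadmissibility of the joint MLE can be removed by changing the objective. With two expert levels and a sufficiently large crowd, no function of the confusion tables removes it, although the plug-in estimator still attains the oracle risk.

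Our proof does not give numerical values for the gap $c$ or the crowd size $N_0$. It also does not decide panels with three levels of comparable sizes. Finding the smallest panel with no asymptotically admissible joint estimator, and the smallest worst-case excess risk that a joint estimator can achieve, remain open.
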